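\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}
\renewcommand{\thedefinition}{\arabic{section}.\arabic{definition}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mcx}{{\mathcal{X}}}
\newcommand{\mcy}{{\mathcal{Y}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\done}{\hfill\rule{1.2ex}{1.2ex}}

\begin{document}

\title{A Short Equilibrium Proof for General Lotto Games on Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
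A network link can often be disabled through either of its endpoints. The Network General Lotto game models this weakness: a defender and an attacker spread resources over the nodes of a graph, subject to budgets that hold in expectation, and an edge survives only if the defender holds both of its ends. Aghajan, Paarporn, and Marden found an equilibrium for every bipartite graph and showed that its payoff depends on the budgets alone. We give a shorter proof of their theorem, including the explicit strategies. The proof counts lost edges node by node, and applies one inequality about a uniform random variable once for each player. It needs no bivariate marginals and no truncation of strategies, and it treats both budget regimes together. The same inequality recovers their bounds for arbitrary graphs, with the chromatic number in place of the number of nodes. It also shows that the bipartite payoff is exact on an $r$-colorable graph whenever the defender's budget is at least $r$ times the attacker's.
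\end{abstract}

\section{Introduction}

Communication, power, and supply networks do their work through links, while protection is usually installed at nodes. Their operators therefore face an uneven contest. Keeping a link in service takes two successful defenses, but one successful attack is enough to remove it.

The General Lotto game is a standard model of competition with limited resources \cite{Myerson,Hart,KR21}. In its classic form the payoff is a sum over battlefields, so each battlefield can be examined separately. Aghajan, Paarporn, and Marden \cite{APM} introduced a networked version, in which the battlefields are the nodes of a graph and the defender is paid for the edges whose two endpoints it wins. Their main theorem solves this game on all bipartite graphs.

Because each edge involves two nodes, the analysis in \cite{APM} works with the joint distribution of the allocations to adjacent nodes. In this paper, we show that this is unnecessary. A set of captured nodes disables at most as many edges as the sum of its degrees, and exactly that many if no two of the nodes are adjacent. The first fact gives the defender's guarantee, and the second gives the attacker's. In both cases what remains is a sum over nodes, as in the classic game.

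\subsection{A first illustrative example}

Consider the path $1$--$2$--$3$, with budget $4$ for the defender and $1$ for the attacker. Payoffs are fractions of the edge set. Let $\bu$ be uniform on $[0,4]$.

\smallskip
\noindent(a) Suppose the defender plays $(\bu/2,\bu,\bu/2)$. An attack of size $z$ on the center succeeds with probability at most $z/4$ and disables both edges. On a leaf it succeeds with probability at most $z/2$ and disables half of the edges. Either way, a unit of resource earns at most $1/4$. Attacking several nodes cannot earn more than the sum of these amounts, so the attacker obtains at most $1/4$.

\smallskip
\noindent(b) Suppose the attacker plays $(0,\bu,0)$ and $(\bu/2,0,\bu/2)$ with probability $1/4$ each, and otherwise stays idle. Adjacent nodes are never attacked together, so the gains from different nodes add. Against an undefended network they total $1/2$, and each unit of defense, wherever it is placed, removes at most $1/16$. The attacker therefore obtains at least $1/2-4/16=1/4$.

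\smallskip
The general proof consists of these two computations.

\subsection{Our Contributions}

Our main contribution is a short, self-contained proof of \cite[Thm.~3.1]{APM}, restated here as Theorem~\ref{thm:bip}. It covers every bipartite graph with at least one edge and both budget regimes, and it establishes the same payoff and the same strategies.

The proof in \cite{APM} first uses a truncation lemma to restrict the support of a deviating player's strategy. It then computes bivariate marginals on each edge, applies inclusion--exclusion to the defender's marginals, and evaluates the payoff at the proposed profile. The regimes $X\geq 2Y$ and $X<2Y$, where $X$ and $Y$ are the defender's and attacker's budgets, are treated in turn. Here those steps are replaced by two applications of a one-line inequality (Lemma~\ref{lem:unif}). The regimes are distinguished only in the final substitution.

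The method also applies beyond bipartite graphs (Theorem~\ref{thm:gen}). For an $r$-colorable graph, we obtain the bounds of \cite[Thm.~4.1]{APM} with $r$ in place of the number of nodes, and we find an exact equilibrium when $X\geq rY$. We do not determine the value of non-bipartite graphs for the remaining budgets.

\subsection{Related work}

The closest work is \cite{APM}. The model, Theorem~\ref{thm:bip}, its degree-proportional strategies, and the attack on a random vertex cover are all due to its authors, and theirs is the only earlier proof of Theorem~\ref{thm:bip} that we know. Like that proof, ours verifies the given strategies. Our bound by the sum of degrees is the counterpart of their step $\max\{a,b\}\leq a+b$. The difference is that we count edges before computing any probability, and this is what removes the joint distributions.

The inequality in Lemma~\ref{lem:unif} is classical. It underlies the solution of the one-battlefield game, both for equal budgets \cite{BellCover,Myerson} and for unequal budgets \cite{SP,Hart}. Strategies in which the defender protects all targets while the attacker concentrates on a random one appear in the weakest-link games of Kovenock and Roberson \cite{KR18}, and in the multi-resource game of \cite{PAM}. A recent survey of games with interdependent battlefields is \cite{PM}. No result from these works is used below without proof.

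\smallskip\noindent\textbf{Notation:} We write $\R_+=[0,\infty)$, and $\|z\|=\sum_i z_i$ for $z\in\R_+^n$. Random variables are set in bold. A quotient $z_i/0$ is read as $+\infty$, so isolated nodes are ignored in the minima below.

\section{Problem Formulation}

Let $G=(V,E)$ be a simple graph with $V=\{1,\ldots,n\}$ and $E\neq\varnothing$, and let $d_i$ be the degree of node $i$. The defender $\mcx$ and the attacker $\mcy$ have budgets $X,Y\geq0$, not both zero. A player with budget $Z$ may use any distribution on $\R_+^n$, identified with its cumulative distribution function, from the set
\begin{equation*}
\F(Z)\triangleq\big\{F:\ \E_{\mathbf{z}\sim F}\|\mathbf{z}\|\leq Z\big\}.
\end{equation*}
Given allocations $x,y\in\R_+^n$, the defender holds node $i$ if $x_i\geq y_i$, and otherwise the attacker captures it. An edge is disabled if at least one of its endpoints is captured. The payoffs are the fractions of surviving and of disabled edges:
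\begin{equation*}
\pi_\mcx(x,y)\triangleq\frac1{|E|}\sum_{\{i,j\}\in E}1_{\{x_i\geq y_i,\,x_j\geq y_j\}},
\end{equation*}
and $\pi_\mcy\triangleq1-\pi_\mcx$. The players draw their allocations independently, and a distribution in place of $x$ or $y$ indicates an expected payoff. As in \cite{APM}, this game is denoted $(X,Y,G)$.

\begin{definition}
A profile $(F_\mcx^*,F_\mcy^*)\in\F(X)\times\F(Y)$ is an \emph{equilibrium} if, for all $F_\mcx\in\F(X)$ and $F_\mcy\in\F(Y)$,
\begin{equation}\label{eq:equil}
\pi_\mcx(F_\mcx,F_\mcy^*)\leq\pi_\mcx(F_\mcx^*,F_\mcy^*)\leq\pi_\mcx(F_\mcx^*,F_\mcy).
\end{equation}
\end{definition}

\section{Bipartite Networks}\label{sec:bip}

A set of nodes is \emph{independent} if it contains no two adjacent nodes. The graph is \emph{bipartite} if $V$ can be partitioned into two independent sets $B_1,B_2$, which we call its sides.

\subsection{Equilibrium characterization}

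To state both budget regimes at once, let
\begin{equation*}
T\triangleq\max\{X,2Y\},
\end{equation*}
and for $B\subseteq V$ and $z\in\R_+^n$ let
\begin{equation*}
M_B(z)\triangleq\min\left\{\left\{\frac{z_i}{d_i}\right\}_{i\in B},\frac{T}{|E|}\right\}.
\end{equation*}

\begin{theorem}[Aghajan, Paarporn, and Marden \cite{APM}]\label{thm:bip}
Let $G$ be bipartite with sides $B_1,B_2$. Then
\begin{equation}\label{eq:cdf}
\begin{aligned}
F_\mcx^*(x)&=1-\frac XT+\frac{X|E|}{T^2}\,M_V(x),\\
F_\mcy^*(y)&=1-\frac{2Y}T+\frac{Y|E|}{T^2}\sum_{k=1,2}M_{B_k}(y)
\end{aligned}
\end{equation}
form an equilibrium of $(X,Y,G)$. The defender's equilibrium payoff is
\begin{equation*}
\gamma(X,Y)\triangleq
\begin{cases}
1-\frac YX,&\text{if }X\geq2Y,\\[2pt]
\frac X{4Y},&\text{if }X<2Y,
\end{cases}
\end{equation*}
and the attacker's is $1-\gamma(X,Y)$.
\end{theorem}

Setting $T=2Y$ and $T=X$ in \eqref{eq:cdf} gives equations (6) and (7) of \cite{APM}, respectively.

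\subsection{Interpretation of the strategies}\label{sec:interp}

The \emph{weight} of node $i$ is the fraction of edges that touch it:
\begin{equation*}
w_i\triangleq\frac{d_i}{|E|},\qquad\text{so that}\qquad\sum_{i\in V}w_i=2.
\end{equation*}
To \emph{fund} a set $B\subseteq V$ means to draw one sample $\bu\sim\mathrm{Unif}[0,T]$, allocate $w_i\bu$ to each $i\in B$, and allocate nothing elsewhere. As we check at the start of the proof, the strategies \eqref{eq:cdf} are the following.
\begin{itemize}
\item The defender funds $V$ with probability $X/T$.
\item The attacker funds $B_1$ with probability $Y/T$, and funds $B_2$ instead with probability $Y/T$.
\end{itemize}
With the remaining probability, a player allocates nothing. The choice of the set is independent of $\bu$. Note that $T$ is the smallest number for which both descriptions define probability distributions.

\section{Beyond Bipartite Graphs}

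For a general graph, consider the defender's security value
\begin{equation*}
S_\mcx^*(X,Y,G)\triangleq\sup_{F_\mcx\in\F(X)}\ \inf_{F_\mcy\in\F(Y)}\pi_\mcx(F_\mcx,F_\mcy).
\end{equation*}
The graph is \emph{$r$-colorable} if $V$ can be partitioned into $r$ independent sets, some possibly empty. Since $G$ has an edge, this requires $r\geq2$. Define
\begin{equation*}
\gamma_r(X,Y)\triangleq
\begin{cases}
1-\frac r{2(r-1)}\frac YX,&\text{if }X\geq\frac r{r-1}Y,\\[2pt]
\frac{r-1}{2r}\frac XY,&\text{if }X<\frac r{r-1}Y.
\end{cases}
\end{equation*}

\begin{theorem}\label{thm:gen}
Let $G$ be $r$-colorable.
\begin{itemize}
\item[(a)] $\gamma(X,Y)\leq S_\mcx^*(X,Y,G)\leq\gamma_r(X,Y)$.
\item[(b)] If $X\geq rY$, then $(X,Y,G)$ has an equilibrium in which the defender's payoff is $\gamma(X,Y)=1-Y/X$.
\end{itemize}
\end{theorem}

Every graph is $n$-colorable, and part (a) with $r=n$ is \cite[Thm.~4.1]{APM}. The bound $\gamma_r$ is nondecreasing in $r$, so the best choice is the chromatic number. Part (b) limits what the defender can gain from a denser network. When $X\geq nY$, all graphs on $n$ nodes with at least one edge have the same value, including the complete graph.

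\section{Analysis and Proofs}

\subsection{Uniform allocations}

The only estimate we need is the following.

\begin{lemma}\label{lem:unif}
If $\bu\sim\mathrm{Unif}[0,t]$ with $t>0$, then for all $a,z\geq0$,
\begin{equation*}
a\,\PP(a\bu\leq z)\leq\frac zt,\quad\text{equivalently}\quad a\,\PP(a\bu>z)\geq a-\frac zt.
\end{equation*}
\end{lemma}

\noindent\emph{Proof:} This is trivial for $a=0$. For $a>0$, we have $\PP(\bu\leq z/a)\leq z/(at)$. \done

\subsection{Equilibrium on bipartite graphs}\label{sec:main}

\noindent\emph{Proof of Theorem \ref{thm:bip}:}
The allocation obtained by funding $B$ is coordinatewise at most $z$ exactly when $\bu\leq|E|M_B(z)$, which has probability $|E|M_B(z)/T$. Hence the strategies of Section~\ref{sec:interp} have the distribution functions \eqref{eq:cdf}. Each node is funded with probability $X/T$ by the defender and $Y/T$ by the attacker. Since $\sum_iw_i\E[\bu]=T$, the expected expenditures are $X$ and $Y$, so both strategies are admissible.

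\smallskip
\noindent\emph{Step 1 (the defender's guarantee).} Fix $y$, and suppose the defender funds $V$. Node $i$ can be captured only if $w_i\bu\leq y_i$, and its capture disables at most a fraction $w_i$ of the edges. By Lemma~\ref{lem:unif}, the expected fraction disabled is at most $\sum_iw_i\PP(w_i\bu\leq y_i)\leq\|y\|/T$. The defender's payoff is nonnegative when it allocates nothing, so
\begin{equation}\label{eq:def}
\pi_\mcx(F_\mcx^*,y)\geq\frac XT\left(1-\frac{\|y\|}T\right).
\end{equation}

\noindent\emph{Step 2 (the attacker's guarantee).} Fix $x$. The attacker funds node $i$ with probability $Y/T$, and then captures it if $w_i\bu>x_i$. The funded set is independent, so no edge touches two of its nodes and the weights of the captured nodes add. By Lemma~\ref{lem:unif},
\begin{equation}\label{eq:att}
\begin{aligned}
\pi_\mcy(x,F_\mcy^*)&\geq\frac YT\sum_{i\in V}w_i\PP(w_i\bu>x_i)\\
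&\geq\frac YT\left(2-\frac{\|x\|}T\right).
\end{aligned}
\end{equation}

Both bounds are affine and nonincreasing in the opponent's expenditure. Averaging them over any $F_\mcy\in\F(Y)$ and $F_\mcx\in\F(X)$ gives
\begin{align*}
\pi_\mcx(F_\mcx^*,F_\mcy)&\geq\frac XT\left(1-\frac YT\right)=\gamma(X,Y),\\
\pi_\mcy(F_\mcx,F_\mcy^*)&\geq\frac YT\left(2-\frac XT\right)=1-\gamma(X,Y),
\end{align*}
where the equalities follow on substituting $T=X$ or $T=2Y$. Thus $\pi_\mcx(F_\mcx,F_\mcy^*)\leq\gamma(X,Y)\leq\pi_\mcx(F_\mcx^*,F_\mcy)$. Taking $F_\mcx=F_\mcx^*$ and $F_\mcy=F_\mcy^*$ shows that $\pi_\mcx(F_\mcx^*,F_\mcy^*)=\gamma(X,Y)$, and \eqref{eq:equil} follows. \done

\begin{remark}
Step 1 treats tied nodes as lost by the defender, and Step 2 gives the attacker no credit for them. The theorem therefore holds however ties at the nodes are resolved.
\end{remark}

\subsection{Security bounds for general graphs}

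\noindent\emph{Proof of Theorem \ref{thm:gen}:}
Partition $V$ into independent sets $B_1,\ldots,B_r$. Neither the admissibility of $F_\mcx^*$ nor Step 1 uses bipartiteness. Hence $F_\mcx^*$ guarantees $\gamma(X,Y)$ on $G$, which is the lower bound in (a).

For (b), we have $X\geq rY\geq2Y$, so $T=X$. Let the attacker fund at most one of the sets $B_k$, choosing each with probability $Y/T$. This is possible because $rY/T\leq1$. As before, each node is funded with probability $Y/T$ and the funded set is independent. The expected expenditure is therefore $Y$, and Step 2 applies unchanged. The attacker is guaranteed $Y/X=1-\gamma(X,Y)$, so this strategy forms an equilibrium with $F_\mcx^*$.

It remains to prove the upper bound in (a). For each $k$, assign every edge to one of its endpoints outside $B_k$. Such an endpoint exists because $B_k$ is independent. Let $a_{k,i}$ be the fraction of edges assigned to node $i$, so that $\sum_{i\notin B_k}a_{k,i}=1$. Put
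\begin{equation*}
q\triangleq\frac{r-1}r,\qquad t\triangleq2\max\{qX,Y\}.
\end{equation*}
With probability $2Y/t$, the attacker picks $k$ uniformly, independently draws $\bu\sim\mathrm{Unif}[0,t]$, and allocates $a_{k,i}\bu$ to each $i\notin B_k$ and nothing to $B_k$. Otherwise it allocates nothing. This strategy $F_\mcy$ has expected expenditure $Y$.

Fix $x$. Capturing a node disables the edges assigned to it, and no edge is assigned twice. By Lemma~\ref{lem:unif}, an attack with index $k$ earns in expectation at least
\begin{equation*}
\sum_{i\notin B_k}a_{k,i}\PP(a_{k,i}\bu>x_i)\geq1-\frac1t\sum_{i\notin B_k}x_i.
\end{equation*}
Each node lies outside $B_k$ for a fraction $q$ of the indices $k$. Averaging over $k$ and over any $F_\mcx\in\F(X)$ gives
\begin{equation*}
\pi_\mcy(F_\mcx,F_\mcy)\geq\frac{2Y}t\left(1-\frac{qX}t\right).
\end{equation*}
The right side equals $Y/(2qX)$ if $qX\geq Y$, and $1-qX/(2Y)$ otherwise. In both cases it is $1-\gamma_r(X,Y)$. \done

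\section{Conclusion and Future Research}

We gave a short proof of the equilibrium theorem of \cite{APM} for Network General Lotto games on bipartite graphs. The argument explains why the topology does not affect the payoff. Only two facts about the graph are used: the node weights sum to $2$, and the attacker can fund each node with probability $Y/T\leq1/2$ without ever funding adjacent nodes together.

On an $r$-colorable graph, the second fact still holds when $X\geq rY$, and the same payoff results. For smaller defender budgets on non-bipartite graphs, Theorem~\ref{thm:gen} provides only bounds. It would be of interest to find the exact value in that range, beginning with odd cycles and complete graphs.

\end{document}
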